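\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\far}{\mathsf{far}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Kernel Tails and the Best Bandwidth Matrix: Sharp Lower Bounds for Pointwise Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Kernel Tails and the Best Bandwidth Matrix}
\institute{}
\maketitle

\begin{abstract}
Skorski showed that the tail of a kernel can make the pointwise bias unbounded when the density is only assumed to be locally smooth. His remedy is kernel decay together with balanced bandwidth eigenvalues. In his example the density is chosen after the bandwidth. We determine how much is gained when the order is reversed, so that a vanishing bandwidth is picked from a given family with knowledge of the density (but not of the sample). For symmetric, bounded, continuous kernels of even order
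\begin{enumerate}[(a)]
\item given polynomial lower bounds on the kernel along coordinate subspaces, we construct a single smooth density whose bias is bounded below at all small bandwidths. When these tail bounds are tight, we obtain the exact exponent of the best mean squared error for every bandwidth sparsity pattern that contains the diagonal and is closed under products;
\item for every linear family of inverse bandwidths, we find exactly which combinations of decay, moments and bounded derivatives of the kernel guarantee the classical rate.
\end{enumerate}
For example, take the product Student $t_3$ kernel in dimension $d\geqslant5$. There is a smooth density for which the bias diverges along every vanishing sequence of diagonal bandwidths. Triangular bandwidths are consistent only if their eigenvalues are unbalanced, and their best exponent is exponentially small in $d$. Full matrices attain $n^{-4/(4+d)}$.
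\end{abstract}

\section{Introduction}

\subsection{Kernel Density Estimation}

\paragraph{The estimator.}
Let $X_1,\ldots,X_n$ be independent with density $f$ on $\R^d$. We estimate $f$ at the origin by
\[
\hat f(0)=\frac1n\sum_{i=1}^nK_h(X_i),\qquad K_h(y)=|h|^{-1}K(h^{-1}y).
\]
The bandwidth $h$ is an invertible matrix, $|h|$ is the absolute value of its determinant, and $\|h\|$ is its Euclidean operator norm. A sequence of bandwidths is \emph{balanced} if $\|h\|^d/|h|=O(1)$, that is, if its singular values are comparable.

Fix an even integer $k\geqslant2$. Throughout, a \emph{kernel} is an even, bounded, continuous function with $\int K=1$ and $\int|u|^k|K|<\infty$ whose moments of degrees $1,\ldots,k-1$ vanish. It is \emph{nondegenerate} if $\int|hu|^kK(u)\dd u\geqslant c\|h\|^k$ for all $h$; this is automatic when $k=2$ and $K\geqslant0$. A density is \emph{locally smooth} if it is $C^k$ on a neighborhood of a ball $|y|\leqslant\delta$, with $\delta>0$. Positive constants $c,C$ may change between lines, and never depend on $h$ or $n$.

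\paragraph{Accuracy.}
Let $P$ be the Taylor polynomial of degree $k$ of a locally smooth $f$, and put $\mu_k(h)=\int K(u)P(hu)\dd u-f(0)=O(\|h\|^k)$. As $\|h\|\to0$,
\begin{equation}\label{eq:bias}
\bias(h)=\mu_k(h)+\int_{|y|>\delta}K_hf+o(\|h\|^k).
\end{equation}
Indeed, $\bias(h)-\mu_k(h)=\int K(u)(f-P)(hu)\dd u$. The region $|hu|\leqslant\delta$ contributes $o(\|h\|^k)$ by Taylor's formula and dominated convergence. On its complement, $P$ contributes at most $C\|h\|^k\int_{|u|>\delta/\|h\|}|u|^k|K|=o(\|h\|^k)$.

Write $\far(h)=\int_{|y|>\delta}|K_h|f$. The variance equals $n^{-1}\big(\int K_h^2f-(f(0)+\bias(h))^2\big)$, and $K_h^2\leqslant C|K_h|/|h|$. Hence, for small $\|h\|$,
\begin{equation}\label{eq:mseup}
\MSE_n(h)\leqslant C\Big(\|h\|^{2k}+\far(h)^2+\frac{1+\far(h)}{n|h|}\Big).
\end{equation}
If $f(0)>0$, then also $\int K_h^2f\geqslant c/|h|$, and so for small $\|h\|$ and $n\geqslant4$
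\begin{equation}\label{eq:mselow}
\MSE_n(h)\geqslant\frac12\bias(h)^2+\frac{c}{n|h|}.
\end{equation}
When $\far(h)$ is negligible, balanced bandwidths give the \emph{classical rate} $\MSE_n=O(n^{-2k/(2k+d)})$.

\paragraph{Bandwidth families.}
Let $V$ be a linear space of $d\times d$ matrices that contains an invertible one. A \emph{bandwidth from $V$} is an $h$ with $h^{-1}\in V$.

A \emph{pattern} is given by sets $S_1,\ldots,S_d\subset\{1,\ldots,d\}$ such that $m\in S_m$, and $m\in S_l$ implies $S_m\subset S_l$. Its space $V$ consists of the matrices whose $m$-th column is supported in $S_m$ for every $m$. Equivalently, they preserve each $E_{S_m}$, where $E_S=\operatorname{span}\{e_i:i\in S\}$. Thus $V$ is closed under products and inverses. Diagonal ($S_m=\{m\}$), upper triangular ($S_m=\{1,\ldots,m\}$), block diagonal and full matrices are examples.

\subsection{Contribution of this paper}

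Earlier work deals with the integral in \eqref{eq:bias} in the following ways.
\begin{itemize}
\item Parzen~\cite{parzen} and Cacoullos~\cite{cacoullos} prove consistency at continuity points under the decay condition $|u|^dK(u)\to0$.
\item Skorski~\cite{skorski}, the closest work, treats general $h$. For decay $|u|^{-p}$ his argument bounds the integral by $C\|h\|^p/|h|$. He also builds a smooth kernel out of thin bumps, with any prescribed number of moments, to show that decay and balance matter. That lower bound is a maximum over densities at each fixed $h$, so it does not exclude a good bandwidth for each density.
\item Bandwidth families are compared in~\cite{wandjones,chacon} by integrated error. Under the usual global smoothness assumptions, the family affects the constant but not the rate.
\end{itemize}

We show how far the assumptions of~\cite{skorski} can be relaxed by choosing the bandwidth well. Theorem~\ref{thm:lower} is a lower bound for one density and all small bandwidths. Theorem~\ref{thm:upper} matches it by a random perturbation of the bandwidth, and Theorem~\ref{thm:rate} gives the resulting exponent for every pattern. Theorems~\ref{thm:profile} and~\ref{thm:threshold} give the sharp conditions on decay, moments and smoothness.

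The tools are classical. The single density comes from a condensation of singularities~\cite{bs}. Averaging over a parameter is the standard device behind projection theorems~\cite{kaufman}, and random linear maps have been used for histograms~\cite{hang}. Theorem~\ref{thm:profile} uses an interpolation argument of Gagliardo--Nirenberg type~\cite{nirenberg}, and its kernel replaces the bumps of~\cite{skorski} by ridges along subspaces.

Our lower bounds concern bandwidths that may depend on $f$ but not on the sample. As in~\cite{skorski} they tend to zero; a fixed bandwidth can have zero bias by cancellation~\cite{sain}. Any density that defeats the classical rate must be unbounded, since $\far(h)=o(\|h\|^k)$ for bounded $f$. Ours are $C^\infty$ and concentrate near subspaces far from the origin.

\section{Results}

\subsection{One density against all bandwidths}

What matters is the mass of $K$ on lower-dimensional planes. Integrals over a $j$-plane use $j$-dimensional Lebesgue measure, and $S$ ranges over the nonempty subsets of $\{1,\ldots,d\}$.

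\begin{definition}
Let $\theta=(\theta_1,\ldots,\theta_d)\in\R^d$. A kernel has \emph{upper profile} $\theta$ if, whenever $\#S=j$ and $\theta_j>0$,
\begin{equation}\label{eq:U}
\int_{L\cap\{|u|\geqslant R\}}|K|\leqslant CR^{-\theta_j}
\end{equation}
for all translates $L$ of $E_S$ and all $R\geqslant1$. It has \emph{lower profile} $\theta$ if it is nondegenerate and there is $R_0\geqslant1$ such that $K(u)\geqslant0$ for $|u|\geqslant R_0$ and
\begin{equation}\label{eq:L}
\int_{E_S\cap\{|u-Re_i|\leqslant R/(2\sqrt d)\}}K\geqslant c_\epsilon R^{-\theta_{\#S}-\epsilon}
\end{equation}
for all $\epsilon>0$, all $S$, all $i\in S$ and all $R\geqslant R_0$.
\end{definition}

Let $h_S$ be the principal submatrix of $h$ indexed by $S$.

\begin{theorem}[Lower bound at all bandwidths]\label{thm:lower}
Let $K$ have lower profile $\theta$. There are a $C^\infty$ density $f$ with $f(0)>0$ and a number $h_0>0$ such that
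\begin{equation}\label{eq:lower}
\bias(h)\geqslant c\|h\|^k+c_\epsilon|h|^\epsilon\,\frac{|h_S|}{|h|}\,\|h_S\|^{\theta_{\#S}}
\end{equation}
for every $\epsilon>0$, every bandwidth with $\|h\|\leqslant h_0$ and every $S$ with $hE_S=E_S$.
\end{theorem}

For diagonal $h$, $S=\{1\}$ and $\theta_1=p-1$, the last term is $c_\epsilon|h|^\epsilon$ times the expression $|\lambda_1|^p/\prod_i|\lambda_i|$ of~\cite[Theorem 1]{skorski}. The density no longer depends on $h$, and the larger sets $S$ give further obstructions. We first show how to combine singular measures into one smooth density.

\begin{lemma}\label{lem:glue}
Let $K$ be a nondegenerate kernel, nonnegative for $|u|\geqslant R_0\geqslant1$, and let $V_1,\ldots,V_M$ be spaces of matrices. For $a\leqslant M$ and integers $N\geqslant2$, let $\sigma_{a,N}$ be a probability measure on $\{N\leqslant|y|\leqslant3N\}$. Suppose that $\int K_h\dd\sigma_{a,N}>0$ for every bandwidth $h$ from $V_a$ with $\|h\|\leqslant1/R_0$. Then there is a $C^\infty$ density $f$ with $f(0)>0$ such that, for every $a$ and all sufficiently small $h$ from $V_a$,
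\[
\bias(h)\geqslant c\|h\|^k+cN^{-2}\int K_h\dd\sigma_{a,N},\qquad N=2+\lceil\log(1/|h|)\rceil.
\]
\end{lemma}

\begin{proof}
Fix $a$ and $N$. The bandwidths from $V_a$ with $\|h\|\leqslant1/R_0$ and $|h|\geqslant e^{-N}$ form a compact set. On it $\int K_h\dd\sigma_{a,N}$ is bounded away from zero, and $(h,y)\mapsto K_h(y)$ is uniformly continuous for $|y|\leqslant3N+1$. Convolving $\sigma_{a,N}$ with a sufficiently narrow bump therefore gives a $C^\infty$ density $g_{a,N}$, supported in $|y|\geqslant N-\frac12$, with
\[
\int K_hg_{a,N}\geqslant\frac12\int K_h\dd\sigma_{a,N}
\]
on the whole compact set. Take $\zeta\in C_c^\infty$ with $\zeta\geqslant0$ and $\zeta=1$ on the unit ball, and put
\[
f(y)=b\Big((1+|y|^k)\zeta(y)+\sum_{a\leqslant M}\sum_{N\geqslant2}N^{-2}g_{a,N}(y)\Big),
\]
where $b>0$ makes the mass equal to one. The sum is locally finite and $k$ is even, so $f\in C^\infty$.

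Apply \eqref{eq:bias} with $\delta=1$. The term $\mu_k(h)=b\int|hu|^kK\geqslant c\|h\|^k$ absorbs the remainder. For $\|h\|\leqslant1/R_0$ we have $K_h\geqslant0$ outside the unit ball, so in the integral we may keep only the chosen $g_{a,N}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For each $S$ take the space of matrices preserving $E_S$, and let $\sigma_{S,N}$ be uniform on $E_S\cap\{N\leqslant|y|\leqslant3N\}$. Let $j=\#S$, $hE_S=E_S$ and $\|h\|\leqslant1/R_0$. Substituting $y=hu$ inside $E_S$ gives
\[
\int K_h\dd\sigma_{S,N}=cN^{-j}\frac{|h_S|}{|h|}\int_{E_S\cap\{N\leqslant|hu|\leqslant3N\}}K(u)\dd u,
\]
with a nonnegative integrand. Choose $i\in S$ with $|he_i|\geqslant\|h_S\|/\sqrt d$, and set $R=2N/|he_i|\geqslant R_0$. Every $u$ in the domain of \eqref{eq:L} satisfies
\[
|hu-Rhe_i|\leqslant\|h_S\|R/(2\sqrt d)\leqslant N,
\]
and so $N\leqslant|hu|\leqslant3N$. Since $R$ is comparable to $N/\|h_S\|$, we obtain
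\[
\int K_h\dd\sigma_{S,N}\geqslant c_\epsilon N^{-j-\theta_j-\epsilon}\,\frac{|h_S|}{|h|}\,\|h_S\|^{\theta_j+\epsilon}>0.
\]
Now apply Lemma~\ref{lem:glue}. For its value of $N$, any fixed power of $N$ is at least $c_\epsilon|h|^\epsilon$. Also $\|h_S\|$ is at least the smallest singular value of $h$, which is at least $|h|$ because $\|h\|\leqslant1$. This proves \eqref{eq:lower} with $2\epsilon$ in place of $\epsilon$. \qed
\end{proof}

\begin{corollary}[Divergence]\label{cor:div}
If $\theta_1<d-1$ in Theorem~\ref{thm:lower}, then $\bias(h)\to\infty$ along every diagonal sequence $h\to0$ and along every balanced upper triangular sequence $h\to0$.
\end{corollary}

\begin{proof}
In the diagonal case let $S$ index one entry of largest modulus. In the triangular case let $S=\{1\}$. In both cases $|h_S|=\|h_S\|$ is comparable to $\|h\|$. As $|h|\leqslant\|h\|^d$, for $\epsilon<1$ the bias is at least $c_\epsilon\|h\|^{\theta_1+1-d+d\epsilon}$. The exponent is negative for small $\epsilon$. \qed
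\end{proof}

The triangular case needs only that the eigenvalues have comparable moduli. Then $|h|$ is comparable to $|h_{11}|^d$, and the same bound holds with $|h_{11}|$ in place of $\|h\|$.

\subsection{Bias under randomly perturbed bandwidths}

Within a pattern, a random perturbation removes every obstruction except those in \eqref{eq:lower}.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $V$ be a pattern, and let $K$ have upper profile $\theta$ with $\theta_{\#S_m}>0$ for all $m$. Let the free entries of $G\in V$ be independent and uniform on $[-\frac1{2d},\frac1{2d}]$. For $0<\lambda_1,\ldots,\lambda_d\leqslant\delta/(2\sqrt d)$ put
\[
h=(I+G)^{-1}\operatorname{diag}(\lambda_1,\ldots,\lambda_d).
\]
Then $\|h\|\leqslant2\max_i\lambda_i$, $|h|\geqslant2^{-d}\prod_i\lambda_i$, and for every density $f$
\[
\E\,\far(h)\leqslant C\sum_{m=1}^d\frac{\lambda_m^{\theta_{\#S_m}}}{\prod_{i\notin S_m}\lambda_i},
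\]
where $C$ depends only on $K,\theta,d$ and $\delta$.
\end{theorem}

\begin{proof}
The first two bounds follow from $\|G\|\leqslant\frac12$. Fix $y$ with $|y|>\delta$, and put $v=(I+G)y$, $u=h^{-1}y$ and $\eta=\delta/(2\sqrt d)$. Thus $u_i=v_i/\lambda_i$. Since $|v|\geqslant\delta/2$, at least one of the events $\Omega_m=\{|v_m|\geqslant\eta\}$ occurs.

Fix $m$. Row $m$ of $I+G$ is supported on $\{l:m\in S_l\}$ and has absolute sum at most $2$. Hence $\Omega_m$ is empty unless there is an $l$ with $m\in S_l$ and $|y_l|\geqslant\eta/2$. Fix such an $l$; the choice depends only on $y$ and $m$.

Because $S_m\subset S_l$, the entries $G_{il}$ with $i\in S_m$ are all free. Condition on the other entries. Then $u$ is uniform on a box in a translate of $E_{S_m}$, with sides $|y_l|/(d\lambda_i)$ for $i\in S_m$. On $\Omega_m$ we have $|u|\geqslant\eta/\lambda_m\geqslant1$. So \eqref{eq:U} gives
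\[
\E\big[|K(u)|\mathbf 1_{\Omega_m}\big]\leqslant C\lambda_m^{\theta_{\#S_m}}\prod_{i\in S_m}\lambda_i.
\]
Sum over $m$, use $|h|^{-1}\leqslant2^d/\prod_i\lambda_i$, and integrate against $f(y)\dd y$. \qed
\end{proof}

\begin{remark}[Full matrices need neither decay nor balance]
Every kernel satisfies \eqref{eq:U} for $j=d$ with $\theta_d=k$. For the full pattern, \eqref{eq:bias} and Theorem~\ref{thm:upper} therefore give $\E|\bias(h)|=O(\max_i\lambda_i^k)$ for every locally smooth density, whatever the ratios of the $\lambda_i$.
\end{remark}

\subsection{Exact rates}

Define the \emph{effective dimension} of a pattern and a profile by
\begin{equation}\label{eq:LP}
d^*=\min\Big\{\sum_{i=1}^dx_i:\ x_m\geqslant1,\ \ \theta_{\#S_m}x_m\geqslant k+\sum_{i\notin S_m}x_i\ \text{ for all }m\Big\},
\end{equation}
with $d^*=\infty$ if the constraints cannot be met.

\begin{theorem}[Rate of the best bandwidth]\label{thm:rate}
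Let $V$ be a pattern.
\begin{enumerate}[(a)]
\item If $K$ has lower profile $\theta$ and $f$ is the density of Theorem~\ref{thm:lower}, then every sequence $h_n\to0$ from $V$ satisfies
\[
\MSE_n(h_n)\geqslant n^{-2k/(2k+d^*)-o(1)}.
\]
For $d^*=\infty$ this says that no polynomial rate is possible.
\item If $K$ has upper profile $\theta$ and $d^*<\infty$, then for every locally smooth $f$ some sequence $h_n\to0$ from $V$ satisfies $\MSE_n(h_n)=O(n^{-2k/(2k+d^*)})$. A random bandwidth from $V$, chosen independently of $f$ and of the sample, gives $\hat f(0)-f(0)=O_P(n^{-k/(2k+d^*)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $B_m=\{i:S_i=S_m\}$. These blocks partition the indices, and each $S_m$ is a union of blocks. When they are ordered by increasing $\#S_m$, every $h\in V$ is block triangular. So the numbers $\lambda_m=|h_{B_m}|^{1/\#B_m}$ satisfy
\[
|h|=\prod_i\lambda_i,\qquad|h_{S_m}|=\prod_{i\in S_m}\lambda_i,\qquad\lambda_m\leqslant\|h_{S_m}\|\leqslant\|h\|.
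\]
Suppose that $\MSE_n(h_n)\leqslant t^{2k}$ along a subsequence, where $t=n^{-\rho}$ and $\rho>0$. By \eqref{eq:mselow}, $\bias(h_n)=O(t^k)$ and $|h_n|\geqslant ct^{1/\rho-2k}$. By \eqref{eq:lower}, $\|h_n\|=O(t)$. Write $\lambda_m=t^{x_m}$. Then $x_m\geqslant1-o(1)$ and $\sum_ix_i\leqslant1/\rho-2k+o(1)$, so along a further subsequence the vector $x$ converges. Denote its limit again by $x$.

Fix $m$ and put $\beta=\max\{\theta_{\#S_m},0\}$. When $\|h\|\leqslant1$ we have $\|h_{S_m}\|^{\theta_{\#S_m}}\geqslant\lambda_m^\beta$. Thus \eqref{eq:lower} with $S=S_m$ yields
\[
\epsilon\sum_ix_i+\beta x_m-\sum_{i\notin S_m}x_i\geqslant k\qquad\text{for every }\epsilon>0.
\]
Letting $\epsilon\to0$ shows that $\beta>0$, so $\beta=\theta_{\#S_m}$, and that $x$ is feasible in \eqref{eq:LP}. Hence $d^*\leqslant1/\rho-2k$, that is, $\rho\leqslant1/(2k+d^*)$.

(b) Let $x$ be optimal in \eqref{eq:LP}; feasibility forces every $\theta_{\#S_m}$ to be positive. For large $n$ apply Theorem~\ref{thm:upper} with $\lambda_m=t^{x_m}$ and $t=n^{-1/(2k+d^*)}$. Then $\|h\|=O(t)$, $(n|h|)^{-1}=O(t^{2k})$ and $\E\,\far(h)=O(t^k)$. Some value of $G$ has $\far(h)\leqslant\E\,\far(h)$, and \eqref{eq:mseup} gives the first claim. The second follows from Markov's inequality, applied to $\far(h)$ and then, conditionally on $G$, to the squared error. \qed
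\end{proof}

The standard patterns can be solved explicitly.
\begin{itemize}
\item \emph{Full.} If $\theta_d\geqslant k$, then $d^*=d$.
\item \emph{Diagonal.} Summing the constraints gives $(\theta_1-d+1)\sum_ix_i\geqslant dk$. So $d^*=\infty$ if $\theta_1\leqslant d-1$. Otherwise equal $x_i$ are optimal, and $d^*=d\max\{1,k/(\theta_1-d+1)\}$.
\item \emph{Upper triangular.} Here $d^*<\infty$ exactly when all $\theta_m>0$. By backward induction, the coordinatewise least feasible point is
\begin{equation}\label{eq:tri}
x_m=\max\{1,\ (k+x_{m+1}+\cdots+x_d)/\theta_m\},\qquad m=d,\ldots,1.
\end{equation}
\end{itemize}

\begin{example}[Product Student kernel]\label{ex:student}
Let $k=2$ and $K(u)=\prod_i\frac2\pi(1+u_i^2)^{-2}$. This kernel has upper and lower profile $(3,\ldots,3)$. For \eqref{eq:U}, some coordinate satisfies $|u_i|\geqslant R/\sqrt d$, and that region contributes $O(R^{-3})$ if $i\in S$ and $O(R^{-4})$ otherwise. For \eqref{eq:L} with $R\geqslant4d$, integrate over the box where $|u_i-R|\leqslant R/(4\sqrt d)$ and $|u_l|\leqslant1$ for $l\in S\setminus\{i\}$.

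In \eqref{eq:tri}, the quantity $2+x_m+\cdots+x_d$ equals $3$ at $m=d$ and is multiplied by $4/3$ at each later step. For $d\geqslant5$ and the one density of Theorem~\ref{thm:lower}, the best vanishing bandwidths therefore behave as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l@{\qquad}l}
\hline
Bandwidths & Mean squared error\\
\hline
diagonal & tends to $\infty$\\
upper triangular, balanced & tends to $\infty$\\
upper triangular & $n^{-4/(2+3(4/3)^{d-1})+o(1)}$\\
full & $\Theta(n^{-4/(4+d)})$\\
\hline
\end{tabular}
\end{center}
The lower bound in the last row follows from \eqref{eq:mselow} and the first term of \eqref{eq:lower}. The middle rows show that imposing balance can destroy consistency.
\end{example}

\subsection{Necessary decay, moments and smoothness}

Let $p\geqslant0$ and $\ell\geqslant k$, and let $s\geqslant0$ be an integer. Denote by $\mathcal K(p,\ell,s)$ the class of $C^s$ kernels that have bounded derivatives up to order $s$ and satisfy $K(u)=O(|u|^{-p})$ at infinity and $\int|u|^\ell|K|<\infty$. Put
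\[
q_j=\max\Big\{p,\ \frac{s(\ell+j)}{s+d-j}\Big\}\quad(1\leqslant j<d),\qquad q_d=\max\{p,\ \ell+d\}.
\]

\begin{theorem}[The worst profile]\label{thm:profile}
Let $\theta_j=q_j-j$.
\begin{enumerate}[(a)]
\item Some $C^\infty$ kernel in $\mathcal K(p,\ell,s)$, nonnegative if $k=2$, has lower profile $\theta$. It satisfies
\begin{equation}\label{eq:ridge}
K(u)\geqslant c|u|^{-q_{\#S}}/\log^2|u|\qquad(u\in E_S,\ |u|\geqslant2).
\end{equation}
\item Every kernel in $\mathcal K(p,\ell,s)$ has upper profile $\theta$. When $\theta_j>0$, the bound \eqref{eq:U} holds uniformly over all affine $j$-planes $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take smooth functions $\chi,\psi:[0,\infty)\to[0,1]$. Let $\chi$ be supported in $(\frac12,4)$ with $\chi=1$ on $[1,2]$, and let $\psi$ be supported in $[0,1)$ with $\psi=1$ near $0$. For $\#S=j$ and $N\geqslant1$ put
\[
T_{S,N}(u)=N^{-2}R^{-q_j}\chi\Big(\frac{|u_S|}R\Big)\psi\Big(\frac{|u_{S^c}|}w\Big),\qquad R=2^N,\quad w=R^{-\frac{\ell+j}{s+d-j}}.
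\]
Here $u_S$ lists the coordinates in $S$. If $j=d$, omit the last factor and set $w=1$.

The support lies in $R/2\leqslant|u|\leqslant5R$. So $T=\sum_{S,N}T_{S,N}$ is a locally finite sum, and it is smooth, even and $O(|u|^{-p})$. By the definition of $q_j$, the derivatives of $T_{S,N}$ up to order $s$ are at most $CN^{-2}R^{-q_j}w^{-s}\leqslant CN^{-2}$, and
\[
\int|u|^\ell T_{S,N}\leqslant CN^{-2}R^{\ell+j-q_j}w^{d-j}\leqslant CN^{-2}.
\]
Both bounds are summable. For $u\in E_S$ with $R\leqslant|u|\leqslant2R$ we have $T(u)\geqslant N^{-2}R^{-q_j}$, so $T$ satisfies \eqref{eq:ridge}.

For $k=2$ take $K=T/\int T$. For larger $k$ take $K(u)=T(u)+Q(u)\psi(|u|)$, where the polynomial $Q$ of degree at most $k$ gives $K$ the moments of a standard Gaussian vector $Z$ up to degree $k$. Such a $Q$ exists and is unique, because the Gram matrix of the monomials with weight $\psi(|u|)$ is positive definite. By uniqueness it is even. The kernel is nondegenerate, since $\E|hZ|^k\geqslant(\E|hZ|^2)^{k/2}\geqslant\|h\|^k$. In both cases integrating \eqref{eq:ridge} gives \eqref{eq:L} with $R_0=4$.

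(b) Let $L_R=L\cap\{R\leqslant|u|<2R\}$. By dyadic summation it suffices to show $\int_{L_R}|K|\leqslant CR^{j-q_j}$ for $R\geqslant1$. Decay gives the bound $CR^{j-p}$, and for $j=d$ the moment gives $CR^{-\ell}$. This settles the cases $j=d$ and $s=0$.

Let $j<d$ and $s\geqslant1$, and identify the normal space of $L$ isometrically with $\R^{d-j}$. Fix a bounded function $\varphi$ on its unit ball with integral one and vanishing moments of degrees $1,\ldots,s-1$. For $0<w\leqslant\frac12$, Taylor's formula gives
\[
|K(u)|\leqslant\Big|\int\varphi(z)K(u+wz)\dd z\Big|+Cw^s\leqslant Cw^{j-d}\int_{|z|\leqslant w}|K(u+z)|\dd z+Cw^s.
\]
Integrate over $u\in L_R$. All the points $u+z$ have norm at least $R/2$, so
\[
\int_{L_R}|K|\leqslant C\big(w^{j-d}R^{-\ell}+w^sR^j\big).
\]
For $w=\frac12R^{-(\ell+j)/(s+d-j)}$ this is at most $CR^{j-s(\ell+j)/(s+d-j)}$. \qed
\end{proof}

\begin{remark}
Theorems~\ref{thm:rate} and~\ref{thm:profile} give the exact exponent that can be guaranteed on $\mathcal K(p,\ell,s)$, for every pattern. Let $d\geqslant2$. Diagonal bandwidths guarantee some polynomial rate if and only if $p>d$ or $s\ell>(d-1)(s+d)$. Triangular bandwidths do so if and only if, for each $1\leqslant j<d$, either $p>j$ or $s\ell>j(d-j)$. With no bound on derivatives ($s=0$), the decay thresholds are thus $p>d$ for diagonal matrices and $p>d-1$ for triangular ones. Full matrices have no threshold.
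\end{remark}

For the classical rate we can go beyond patterns and treat every linear family.

\begin{theorem}[Threshold for the classical rate]\label{thm:threshold}
Let $V$ be any linear space of matrices containing an invertible one, and let $r=\min_{y\neq0}\dim Vy$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $K\in\mathcal K(p,\ell,s)$ and every locally smooth $f$, some sequence $h_n\to0$ from $V$ satisfies $\MSE_n(h_n)=O(n^{-2k/(2k+d)})$.
\item $p\geqslant d+k$ or $s(\ell-k)\geqslant(d-r)(s+d+k)$.
\end{enumerate}
If (ii) fails, the counterexample can be taken with $K$ and $f$ in $C^\infty$.
\end{theorem}

\begin{proof}
Condition (ii) is a rearrangement of $q_r\geqslant d+k$. Put $t=n^{-1/(2k+d)}$.

Suppose that $q_r<d+k$, and take a unit vector $y_0$ with $\dim Vy_0=r$. Rotate the kernel of Theorem~\ref{thm:profile}(a) so that \eqref{eq:ridge} holds on $Vy_0$ with exponent $q_r$. Rotation preserves the class and nondegeneracy. If $h$ is from $V$ and $\|h\|\leqslant\frac14$, then $h^{-1}y_0\in Vy_0$, so for $N\geqslant2$
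\[
K_h(Ny_0)\geqslant c|h|^{-1}\big(N\|h^{-1}\|\big)^{-q_r}\big/\log^2\big(N\|h^{-1}\|\big)>0.
\]
Let $f$ be given by Lemma~\ref{lem:glue} for the point masses at $Ny_0$. If some $h_n\to0$ attained the classical rate, \eqref{eq:mselow} and the lemma would give $\bias(h_n)=O(t^k)$, $\|h_n\|=O(t)$ and $|h_n|\geqslant ct^d$. All singular values of $h_n$ would then be comparable to $t$, and the lemma would give $\bias(h_n)\geqslant ct^{q_r-d}/(\log n)^C$. This contradicts $\bias(h_n)=O(t^k)$.

Suppose now that $q_r\geqslant d+k$. Let $A$ be uniform on a closed Euclidean ball in $V$ consisting of invertible matrices, and put $h=tA^{-1}$. For $y\neq0$, the linear map $A\mapsto Ay$ on $V$ has rank at least $r$. By compactness of the unit sphere, its $r$-th singular value is at least $c|y|$.

Fix $|y|>\delta$, and slice the ball parallel to the span of the first $r$ right singular vectors of this map. On each slice, $A\mapsto u=Ay/t$ is an injection into an affine $r$-plane with Jacobian at least $ct^{-r}$, and $|u|\geqslant c/t$. Since $q_r>r$, Fubini's theorem and Theorem~\ref{thm:profile}(b) give, for large $n$,
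\[
\E|K(h^{-1}y)|\leqslant Ct^r\,t^{q_r-r}
\]
uniformly in $|y|>\delta$. Hence $\E\,\far(h)\leqslant Ct^{q_r-d}\leqslant Ct^k$, and \eqref{eq:mseup} gives (i). \qed
\end{proof}

\begin{remark}[Decay and number of parameters]
For scalar, diagonal and triangular bandwidths $r=1$. If $d\geqslant2$ and $s=0$, they need $p\geqslant d+k$, however many moments are assumed. In particular, the decay $p>d$ assumed in~\cite[Corollary 1]{skorski} gives a vanishing bias but not one of order $\|h\|^k$. Example~\ref{ex:student} with $d=3$, where $p=4$, already shows this through \eqref{eq:lower}.

If $\ell=k$ and $p<d+k$, condition (ii) says that $Vy=\R^d$ for all $y\neq0$. Symmetric matrices have this property, and centering the ball in the proof at $I$ makes the bandwidths positive definite. The property forces $\dim V\geqslant d$. When $\dim V=d$, it says that every nonzero element of $V$ is invertible, which makes $\R^d$ a real division algebra. These exist exactly for $d=1,2,4,8$~\cite{bm,kervaire}, and their left multiplications form such a space. So these are the only dimensions in which $d$ linear bandwidth parameters can replace kernel decay.
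\end{remark}

\end{document}
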